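# ω-Subdivision Converges Linearly but Need Not Terminate: The Complexity of ISCA and of Tuy's Conical Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze *ω-subdivision*, the branching rule that splits a simplicial cone along the solution of its relaxation. The rule drives both Tuy's conical algorithm, which dates from 1964, and the recent Iterative Simplicial-Complex Approximation (ISCA) method. The conical algorithm is known to converge but, to our knowledge, its rate and its finiteness at zero tolerance have remained open. We answer both questions. For every positive sublinear objective and every excluded convex body in $\mathbb R^n$, the relative gap falls below $\varepsilon$ on all branches at depth $O(n^{5/2}\log\frac1\varepsilon)$, up to terms logarithmic in the conditioning. Yet the gap need not reach zero: for every $n\ge5$, we construct a Euclidean instance with an infinite branch on which every relaxation has a unique solution and the gap at depth $t$ is $\Theta(2^{-t})$. The same construction disproves the finiteness of the simplicial algorithm in dimension four. Without homogeneity even convergence is lost, on an open set of linear programs with one Euclidean no-good cut.

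## 1 Introduction

Given a sublinear (convex and positively homogeneous) function $f:\mathbb R^n\to\mathbb R$, positive away from the origin, and a compact convex set $K$ with $0\in\operatorname{int}K$ and gauge $p_K$, we consider the reverse-convex problem

$$\mathrm{OPT}:=\min\{f(w):p_K(w)\ge1\}.\tag{1}$$

Equivalently, (1) maximizes $p_K$ over $D:=\{w:f(w)\le1\}$. When $K$ is the unit ball and $D$ is a polytope, this is Euclidean norm maximization, which is NP-hard (Mangasarian & Shiau, 1986) and W[1]-hard in $n$ (Knauer et al., 2013). One example is the 2-norm classification problem of Mangasarian (1999) for two finite multisets $\mathcal A,\mathcal B\subset\mathbb R^n$:

$$\min_{\|w\|\ge1}\ \min_{\gamma}\ \sum_{a\in\mathcal A}(\gamma-a^\top w)_++\sum_{b\in\mathcal B}(b^\top w-\gamma)_+ .\tag{2}$$

Here and below, $\|\cdot\|$ is the Euclidean norm.

ISCA (Anonymous, 2027) was designed for $k$-hyperplane clustering. It handles $\|w\|\ge1$ by spatial branch and bound over simplicial cones, splitting each cone at the radial projection of its relaxation solution. Its authors show that optimality is certified *if* the gap closes. They suggest applying the method to general gauges, to (2), and to no-good cuts, but do not study whether or how fast the gap closes.

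ISCA's branching rule is the ω-subdivision of concave minimization. It goes back to Tuy (1964), whose original cone-covering method can cycle (Zwart, 1973). Bali (1973) and Zwart (1974) replaced the coverings by partitions, which gives what is now called the conical algorithm (Horst & Tuy, 1996). Its convergence was established decades later by Locatelli (1999) and Jaumard & Meyer (2001); see also Kuno & Ishihama (2015). These results give termination for each positive tolerance and, to our knowledge, no rate. In the plane, the rule corresponds to the chord rule analyzed by Rote (1992).

Termination at zero tolerance has been obtained by changing the algorithm (Meyer, 2000; Locatelli & Thoai, 2000). For the simplicial variant, it has also been obtained under two assumptions on the initial simplex (Locatelli & Raber, 2000). We know of no proof or counterexample for the unmodified rule.

**Contributions.** We prove three results.

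1. *Linear convergence* (Theorem 4). The depth needed for a gap $\varepsilon$ is polynomial in $n$ and linear in $\log\frac1\varepsilon$. No smoothness, strict convexity, or polyhedrality is assumed.
2. *Nontermination* (Theorem 7 and Corollary 8). ISCA applied to (2), the conical algorithm, and the simplicial algorithm can all run forever, whatever the incumbent, node order, and tie-breaking. The example also shows that the dependence on $\varepsilon$ in Theorem 4 is optimal.
3. *Nonconvergence without homogeneity* (Proposition 9). For linear programs with a no-good cut, the lower bound of ISCA can stay a fixed distance below the optimum.

We assume exact arithmetic and a fixed root. The proofs are in Appendix A.

## 2 The ω-subdivision method

### 2.1 Geometric description

A *facet* is a list $F=(p_1,\dots,p_n)$ of linearly independent points of $\partial K$, called its vertices. Its region and its bound are

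$$U(F):=\Big\{\sum_i\lambda_ip_i:\lambda\ge0,\ \sum_i\lambda_i\ge1\Big\},\qquad L(F):=\min_{w\in U(F)}f(w).$$

The region contains every feasible point of $\operatorname{cone}(F)$. By homogeneity, every minimizer $w=\sum_i\lambda_ip_i$ lies in $\operatorname{conv}(F)\subseteq K$.

The point $u:=w/p_K(w)$ is feasible and is used to update the incumbent value $\mathrm{UB}$. Given a tolerance $\varepsilon\ge0$, the node is pruned if $L(F)\ge(1-\varepsilon)\mathrm{UB}$. Otherwise it has one child for each $i$ with $\lambda_i>0$, in which $u$ takes the position of $p_i$. The cones of the children cover that of the parent.

Along a *branch* $F_0,F_1,\dots$, we write $w_t,u_t,L_t$ for the data of $F_t$. The vertices of $F_{t+1}$ lie in $U(F_t)$. Hence $U(F_{t+1})\subseteq U(F_t)$ and $L_{t+1}\ge L_t$.

In ISCA, $K$ is the unit ball and the roots are the $n+1$ facets of an inscribed regular simplex.

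In the conical algorithm, $D$ is a polytope with a nondegenerate vertex at the origin, whose edges generate the root cone. The set $K$ is the superlevel set of the concave objective at the incumbent value. Let $\alpha_F$ be the linear form equal to $1$ at the vertices of $F$. A node maximizes $\alpha_F$ over $D\cap\operatorname{cone}(F)$. Write the constraints of $D$ that are inactive at the origin as $a_j^\top x\le1$, and set $f:=\max_ja_j^\top(\cdot)$. The node problem then has value $1/L(F)$ and solution $w/L(F)$, so the two methods branch in the same way. Sections 2.2 and 3 only need $f$ to be positive on the root cone, origin excluded.

### 2.2 The dual aspect

The cones of a branch need not shrink to a ray, and the forms $\alpha_F$ need not stay bounded. Following Jaumard & Meyer (2001), we work instead with hyperplanes that support all of $D$.

**Lemma 1.** *For every node $F_t$, there is a linear form $y_t\le f$ with $y_t\ge L_t$ on $U(F_t)$ and with $y_t(p)=L_t$ at every vertex $p$ that has a positive coefficient in $w_t$.*

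We define

$$x_t:=\frac{w_t}{L_t}=\frac{u_t}{f(u_t)},\qquad \sigma_t(x):=1-y_t(x),\qquad \kappa:=\max\Big\{1,\ \sup_{0\ne w\in\operatorname{cone}(F_0)}\frac{f(-w)}{f(w)}\Big\}.$$

The number $\kappa$ measures asymmetry, and it equals $1$ whenever $f$ is a norm.

**Lemma 2.** *Along a branch:*

*(i) $0\le\sigma_t(x_s)\le1+\kappa$ for all $s,t$;*

*(ii) $\sigma_t(x_s)\le1-L_t/L_s$ for $t\le s$;*

*(iii) $\sigma_t(x_s)=1-L_t/f(u_s)$ if $u_s$ is the vertex removed from $F_t$.*

Thus, while the bound stalls, each new solution is almost tight for all the earlier hyperplanes. It is slack by at least the current gap for the hyperplane at which its vertex is removed.

## 3 A convergence guarantee

By Lemma 2, a long stall produces a large and almost triangular matrix of slacks. Since the $\sigma_t$ are affine, this matrix has rank at most $n+1$. The next lemma bounds the size of such a matrix.

**Lemma 3.** *Let $M\in\mathbb R^{T\times T}$ have rank at most $N$, entries of absolute value at most $B$, and diagonal entries at least $1$. Suppose that $|M_{ij}|\le\theta_j-\theta_i$ for all $i<j$, where $\theta_1\le\dots\le\theta_T\le\theta_1+\Gamma$. Then*

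$$T\le23N\big(1+\sqrt N\,\Gamma\big)+N\ln(NB).$$

Its proof uses the determinant potential of linear bandits (Abbasi-Yadkori et al., 2011) in a discounted form (Russac et al., 2019).

Let $r:=\min\{p_K(w):w\in\operatorname{conv}(F_0)\}$. For ISCA, $r=1/n$.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le\frac12$, and let $F_0,\dots,F_d$ be any branch with*

$$d\ \ge\ C_0\Big(n^{5/2}\ln\frac1{r\varepsilon}+n^2\ln\kappa\Big).$$

*Then $L_d>(1-\varepsilon)\min_{t<d}f(u_t)$. In particular, $F_d$ is pruned at tolerance $\varepsilon$.*

If $f$ is a norm, the depth of ISCA is therefore $O(n^{5/2}\ln\frac n\varepsilon)$, independently of the data. In general, for fixed $n$, the whole tree has size polynomial in $\kappa/(r\varepsilon)$.

**Corollary 5.** *Consider (2) with rational data and $\mathrm{OPT}>0$, or (1) with the Euclidean norm and with $f$ a maximum of rational linear forms. For a suitable tolerance, the tree of ISCA has depth polynomial in the input size, and one further linear program turns its incumbent into an exact optimum.*

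**Remark 6.** Theorem 4 also covers the conical algorithm for a concave objective with bounded superlevel sets, where $K$ grows as the incumbent improves. The vertices then only move outward along their rays, so the regions remain nested. Each $x_s$ belongs to all later sets $K$, so the vertex on its ray is $\gamma x_s$ with $\gamma\ge1$. Lemma 2(iii) becomes $\sigma_t(x_s)\ge1-L_t$. The proof of Theorem 4 applies with $Z=1$ and $r=L_0$, and shows that the node value $1/L_d$ is below $1/(1-\varepsilon)$.

## 4 An infinite branch

The Euclidean norm is maximized over a polytope only at vertices, so one might expect a linearly convergent method to finish eventually. This is false.

**Theorem 7.** *Let $n\ge5$, and let $F_0$ be a facet of unit vectors with a common pairwise inner product $\rho$ (for ISCA, $\rho=-1/n$). There is an instance of (2) with $\mathrm{OPT}=1$ and a unique optimum that has an infinite branch $F_0,F_1,\dots$ on which every relaxation has a unique solution and*

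$$0<1-L_t=\Theta(2^{-t}).$$

Since $L_t<\mathrm{OPT}$, no incumbent prunes this branch at zero tolerance. At tolerance $\varepsilon$, even an optimal incumbent leaves a tree of depth $\Omega(\log\frac1\varepsilon)$.

**The construction.** Number the vertices of $F_0$ as $p_0,\dots,p_{n-1}$, and let

$$\bar w:=\tfrac1{13}(p_0+4p_1+4p_2+4p_3),\qquad \bar u:=\bar w/\|\bar w\|.$$

For small $\mu,\tau>0$, set $a:=\mu\tau p_4$ and

$$g_0:=\bar u,\qquad g_i:=2^i\big(\bar u+(4-i)\tau p_i\big)\quad(i=1,2,3),$$

$$g_{t+4}:=2g_t+3g_{t+1}+2g_{t+2}+a\quad(t\ge0).\tag{3}$$

Finally, let

$$v:=\tfrac1{21}(g_0+2g_1+2g_2+g_3+a),\qquad C:=\operatorname{cone}(v,g_0,\dots,g_5).$$

The objective will be linear on $C$ and steep outside $C$, with its optimum on the ray of $v$. The relaxation at depth $t$ will be solved on the ray of $g_t$.

Modulo $v$, the sequence $g_t$ runs periodically through the six vertices of a triangular prism, in which the neighbors of $g_t$ are $g_{t-2},g_{t-3},g_{t-4}$. The relaxation solutions thus spiral around the optimum. Every cone of the branch contains $v$, but its relaxation always prefers the next point of the spiral.

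The simplicial algorithm maximizes a convex function over a polytope $Q$. At each simplex, it maximizes the affine interpolant of the function over the part of $Q$ in the simplex, and it splits at the maximizer.

**Corollary 8.** *With ω-subdivision and zero tolerance:*

*(i) for every $n\ge5$, the conical algorithm fails to terminate when maximizing $\|x\|$ over some rational polytope in $\mathbb R^n$;*

*(ii) the simplicial algorithm fails to terminate when maximizing some smooth strictly convex function over a polytope in $\mathbb R^4$ with at most seven vertices.*

## 5 Beyond homogeneous objectives

Anonymous (2027) also proposes ISCA for Euclidean no-good cuts. The basic case is

$$\min\{\varphi(w):w\in P,\ \|w\|\ge1\},\tag{4}$$

with $P$ a polytope and $\varphi$ linear. A node now minimizes $\varphi$ over $P\cap U(F)$. The method remains valid, in that it loses no feasible point, but its bounds need not converge.

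**Proposition 9.** *For every $n\ge3$ and every root facet, there is a nonempty set of feasible instances of (4), open in $\varphi$ and in the Hausdorff distance on $P$, on each of which ISCA has an infinite branch with $\sup_tL_t<\mathrm{OPT}$.*

On each of these instances, ISCA fails to terminate at every sufficiently small positive tolerance. The same holds for minimum-distance constraints, since fixing one of the two objects gives (4).

## 6 Concluding remarks

On homogeneous problems, ω-subdivision needs no safeguard to reach any positive tolerance at logarithmic depth. It can fail to reach tolerance zero, and without homogeneity it can fail to converge. The negative results concern the proposed extensions of ISCA. They do not affect its $k$-hyperplane clustering implementation, which closes fully assigned nodes by an eigenvalue computation.

We do not know whether the exponent $5/2$ in Theorem 4 is optimal, or whether a Euclidean instance of (1) with polyhedral $f$ can have an infinite branch for $n\in\{3,4\}$.

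## A Proofs

### Proof of Lemma 1

The set $Y$ of linear forms $y\le f$ is compact and convex, and $f=\max_{y\in Y}y$. By the minimax theorem,

$$L_t=\min_{w\in\operatorname{conv}(F_t)}\max_{y\in Y}y(w)=\max_{y\in Y}\min_iy(p_i).$$

Let $y_t$ attain the maximum. Then $y_t(p_i)\ge L_t>0$ for all $i$, so $y_t\ge L_t$ on $U(F_t)$. Write $w_t=\sum_i\lambda_ip_i$ with $\sum_i\lambda_i=1$. Then $\sum_i\lambda_iy_t(p_i)\le f(w_t)=L_t$, which forces $y_t(p_i)=L_t$ whenever $\lambda_i>0$. ∎

### Proof of Lemma 2

(i) We have $y_t(x_s)\le f(x_s)=1$ and $-y_t(x_s)\le f(-x_s)\le\kappa$.

(ii) Since $w_s\in U(F_t)$, we have $y_t(x_s)\ge L_t/L_s$.

(iii) The removed vertex has a positive coefficient in $w_t$, so $y_t(u_s)=L_t$. ∎

### Proof of Lemma 3

We may assume that the rank is exactly $N$. Choose $N$ columns that span a parallelepiped of maximum volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Hence $M_{ij}=\phi_i^\top\xi_j$ for vectors in $\mathbb R^N$ with $\|\phi_i\|^2\le NB^2$ and $\|\xi_j\|^2\le N$.

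Let $\beta:=e^{-1/N}$, and define

$$G_0:=\tfrac1NI,\qquad G_j:=\beta\,(G_{j-1}+\phi_j\phi_j^\top),\qquad q_j:=\xi_j^\top G_{j-1}\xi_j.$$

We use the bounds $\sum_{k\ge1}\beta^k\le N$ and $\sum_{k\ge1}\beta^{k/2}\le2N$.

*Few of the $q_j$ are large.* Unrolling the recursion gives

$$q_j\le\beta^{j-1}+\sum_{i<j}\beta^{j-i}M_{ij}^2.$$

With $\gamma_l:=\theta_{l+1}-\theta_l$, we have $|M_{ij}|\le\sum_{l=i}^{j-1}\gamma_l$ for $i<j$. Minkowski's inequality yields

$$\sqrt{q_j}\le\beta^{(j-1)/2}+\sum_{l<j}\gamma_l\Big(\sum_{i\le l}\beta^{j-i}\Big)^{1/2}\le\beta^{(j-1)/2}+\sqrt{2N}\sum_{l<j}\gamma_l\,\beta^{(j-l)/2}.$$

Summing over $j$ gives $\sum_j\sqrt{q_j}\le3N(1+\sqrt N\,\Gamma)$. The number $b$ of indices with $q_j>\frac1{25}$ is therefore at most $15N(1+\sqrt N\,\Gamma)$.

*A small $q_j$ increases the determinant.* By Cauchy–Schwarz, $1\le M_{jj}^2\le q_j\,\phi_j^\top G_{j-1}^{-1}\phi_j$. Hence

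$$\frac{\det G_j}{\det G_{j-1}}=e^{-1}\big(1+\phi_j^\top G_{j-1}^{-1}\phi_j\big)\ge e^{-1}\Big(1+\frac1{q_j}\Big).$$

Since $\ln26>3$, it follows that $\ln(\det G_T/\det G_0)\ge3(T-b)-T$.

On the other hand, $\operatorname{tr}G_T\le1+N^2B^2\le2N^2B^2$. By the AM–GM inequality, $\det G_T/\det G_0\le(2N^2B^2)^N$. Thus $2T\le3b+N\ln(2N^2B^2)$, and the bound on $b$ gives the claim. ∎

### Proof of Theorem 4

Let $Z:=\min_{t<d}f(u_t)$, and suppose that $L_d\le(1-\varepsilon)Z$. For $t\le d$, define

$$\delta_t:=1-\frac{L_t}Z\ge\varepsilon,\qquad \pi_t:=\frac{L_t}{Z-L_t}.$$

The sequence $\pi_t$ is nondecreasing and $\pi_d\le1/\varepsilon$. Also, $1/\pi_0\le f(u_0)/L_0=1/p_K(w_0)\le1/r$.

For $t\le s$, Lemma 2(ii) gives

$$\frac{\sigma_t(x_s)}{\delta_t}\le\frac{Z(L_s-L_t)}{L_s(Z-L_t)}=1-\frac{\pi_t}{\pi_s}\le\ln\pi_s-\ln\pi_t.\tag{5}$$

Each of the $d$ steps replaces the vertex in one of $n$ positions. Some position is therefore replaced at least $d/n$ times. Let $t_0<\dots<t_T$ be all the steps at which this happens, so that $d\le n(T+1)$. For $j\ge1$, the vertex removed at step $t_j$ is $u_{t_{j-1}}$. For $1\le i,j\le T$, set

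$$M_{ij}:=\frac{\sigma_{t_i}(x_{t_{j-1}})}{\delta_{t_i}},\qquad\theta_j:=\ln\pi_{t_j}.$$

We check the hypotheses of Lemma 3.

- The rank of $M$ is at most $n+1$, because the $\sigma_t$ are affine.
- The entries lie in $[0,(1+\kappa)/\varepsilon]$, by Lemma 2(i).
- The diagonal entries are at least $1$, by Lemma 2(iii) and $f(u_{t_{j-1}})\ge Z$.
- For $i<j$ we have $t_i\le t_{j-1}$, so (5) gives $M_{ij}\le\theta_j-\theta_i$.

Lemma 3 with $\Gamma=\ln\frac1{r\varepsilon}$ now yields

$$d\le n+n(n+1)\Big(23+23\sqrt{n+1}\,\ln\frac1{r\varepsilon}+\ln\frac{(n+1)(1+\kappa)}\varepsilon\Big).$$

Since $r\le1$ and $\varepsilon\le\frac12$, this contradicts the hypothesis on $d$ for a large enough absolute constant $C_0$. ∎

### Proof of Corollary 5

Let $S$ be the input size. The polytope $D$ is a projection of a rational polyhedron of size polynomial in $S$, so its vertices have polynomial bit size. It contains a ball of radius $2^{-\mathrm{poly}(S)}$ around the origin and lies in one of radius $2^{\mathrm{poly}(S)}$. Hence $\ln\kappa\le\mathrm{poly}(S)$.

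Let $R:=1/\mathrm{OPT}$ be the largest norm in $D$. The squared norms of the vertices are rationals of polynomial size. Thus there is an $\varepsilon=2^{-\mathrm{poly}(S)}$ such that every vertex of norm at least $(1-\varepsilon)R$ has norm $R$.

By Theorem 4, ISCA with this tolerance stops at polynomial depth. Its incumbent $u$ satisfies $(1-\varepsilon)f(u)\le\mathrm{OPT}$. A vertex $x$ of $D$ that maximizes $u^\top x$ has $\|x\|\ge1/f(u)\ge(1-\varepsilon)R$. Hence $x/\|x\|$ is optimal. ∎

### Proof of Theorem 7

The constant $\mu$ is fixed in Step 4, independently of $\tau$. Asymptotic notation refers to $\tau\to0$ and is uniform in $t$. After Step 5 we fix a sufficiently small $\tau$.

**Step 1: the sequence.** Let $V_t:=g_t+2g_{t+1}+2g_{t+2}+g_{t+3}+a$. Recurrence (3) is equivalent to $V_{t+1}=2V_t$, so

$$V_t=21\cdot2^t\,v.\tag{6}$$

Taking $V_{t+1}-V_t$ gives

$$g_{t+3}+g_{t+4}-g_t-g_{t+1}=21\cdot2^t\,v.\tag{7}$$

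The alternating sum of (7) at $t,t+1,t+2$ gives

$$g_{t+6}=g_t+63\cdot2^t\,v.\tag{8}$$

Hence every $g_t$ lies in $C$, and $g_t-2^tv$ has period six. Since $v=\bar u+O(\tau)$ and $g_t=2^t\bar u+O(\tau)$ for $t\le5$, we obtain $g_t=2^tv+O(\tau)$ for all $t$.

Let $\hat v:=v/\|v\|$ and $\operatorname{def}(x):=\|x\|-\hat v^\top x\ge0$. The component of $g_t$ orthogonal to $\hat v$ is $O(\tau)$, and $p_4\ne\bar u$. Therefore

$$\hat v^\top g_t=2^t(1+O(\tau)),\qquad\operatorname{def}(g_t)=O(\tau^2),\qquad\nu:=\operatorname{def}(a)=\Theta(\tau).\tag{9}$$

**Step 2: the objective on $C$.** The vectors $g_0,\dots,g_3,a,p_5,\dots,p_{n-1}$ form a basis. Let $\eta$ be the linear form equal to $1$ at $g_0,\dots,g_3$, to $-6$ at $a$, and to $0$ at the other basis vectors. Then $\eta(v)=0$ and, by (3), $\eta(g_t)=1$ for all $t$.

Take any $\zeta\in[\tau^{3/2},2\tau^{3/2}]$ and define

$$c(x):=\hat v^\top x+\zeta\,\eta(x).$$

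Then $c(v)=\|v\|$ and $c(g_t)-\|g_t\|=\zeta-O(\tau^2)>0$. By the triangle inequality,

$$c(w)\ge\|w\|\ \text{ on }C,\text{ with equality exactly on the ray of }v.\tag{10}$$

**Step 3: the branch.** Let $u_t:=g_t/\|g_t\|$. Obtain $F_{t+1}$ from $F_t$ by putting $u_t$ in place of $p_t$ if $t\le3$, and in place of $u_{t-4}$ if $t\ge4$. For $t\ge4$, the vertices of $F_t$ are $u_{t-4},\dots,u_{t-1},p_4,\dots,p_{n-1}$.

By its definition, $g_t$ is a nonnegative combination of the vertices of $F_t$, with a positive coefficient on the vertex that leaves. So $F_{t+1}$ is a child of $F_t$, provided the relaxation at $F_t$ is solved on the ray of $g_t$.

Write $\alpha_t:=\alpha_{F_t}$ and $R_t(x):=\alpha_t(x)/c(x)$. Define the candidate solution and value by

$$w_t:=g_t/\alpha_t(g_t),\qquad L_t:=c(w_t)=1/R_t(g_t).$$

In Steps 4 and 5 we show that $L_t<1$ and construct linear forms $y_t$ such that:

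- (A) $y_t\le c$ on $C$, and $y_t\ge L_t$ on $U(F_t)$;
- (B) $w_t$ is the only point of $C\cap U(F_t)$ at which $c=y_t=L_t$;
- (C) the sequence $(y_t)$ is bounded.

**Step 4: the nodes $t\le3$.** Take $y_t:=L_t\alpha_t$. Properties (A) and (B) follow if $g_t$ is the strict maximizer of $R_t$ among the seven generators of $C$.

Each of $v$ and $2^{-s}g_s$, $s\le5$, has the form $\bar u+\tau\xi$ with $\xi$ independent of $\tau$. For $s=0,1,2,3$, the vectors $\xi$ are

$$\xi_0=0,\qquad\xi_1=3p_1,\qquad\xi_2=2p_2,\qquad\xi_3=p_3.$$

For $s=4$, $s=5$, and $v$, they are respectively

$$\frac{\xi_0+3\xi_1+4\xi_2}8+\frac{\mu p_4}{16},\qquad\frac{\xi_1+3\xi_2+4\xi_3}8+\frac{\mu p_4}{32},\qquad\frac{\xi_0+4\xi_1+8\xi_2+8\xi_3}{21}+\frac{\mu p_4}{21}.\tag{11}$$

At all seven points, $c(\bar u+\tau\xi)=1+\tau\,\bar u^\top\xi+o(\tau)$. It follows that

$$R_t(\bar u+\tau\xi)=\alpha_t(\bar u)+\tau\,\ell_t(\xi)+o(\tau),$$

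where $\ell_t$ is a linear form on $\operatorname{span}(p_1,\dots,p_4)$ that depends on neither $\tau$ nor $\mu$. We compute it in the two cases.

For $t=0$, we have $\alpha_0(\bar u)=1/\|\bar w\|>1$ and $\ell_0(p_i)=1-\bar w^\top p_i/\|\bar w\|^2$. This is negative for $i=1,2,3$, because

$$\bar w^\top p_i-\|\bar w\|^2=(1-\rho)\Big(\frac4{13}-\frac{49}{169}\Big)>0.$$

For $t=1,2,3$, we have $\alpha_t(\bar u)=1$. If $1\le i<t$, then $\alpha_t(g_i)=\|g_i\|$ gives $\alpha_t(p_i)=\bar u^\top p_i+O(\tau)$, so $\ell_t(p_i)=0$. If $t\le i\le4$, then $\ell_t(p_i)=1-\bar u^\top p_i>0$, and this value is the same for all $i$ with $t\le i\le3$.

In both cases, $\xi_t$ is the strict maximizer of $\ell_t$ among $\xi_0,\dots,\xi_3$. Up to a term of order $\mu$, each vector in (11) is a convex combination of $\xi_0,\dots,\xi_3$ with at least two positive weights. Fix $\mu$ so small that $\xi_t$ remains the strict maximizer among all seven vectors, for each $t\le3$. For small $\tau$, the generator $g_t$ then strictly maximizes $R_t$, and $R_t(g_t)>1$.

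**Step 5: the nodes $t\ge4$.** The linear form $\alpha_t-\hat v^\top(\cdot)$ agrees with $\operatorname{def}$ at $g_{t-4},\dots,g_{t-1}$ and at $a$. Both $g_t$ and $V_{t-4}$ are combinations of these five vectors with bounded coefficients, and the coefficient of $a$ is $1$ in both. By (9) and $\zeta=o(\nu)$,

$$(\alpha_t-c)(g_t)=\nu(1+o(1)),\qquad(\alpha_t-c)(V_{t-4})=\nu(1+o(1)).$$

Moreover, $c(g_t)=2^t(1+o(1))$ and, by (6), $c(V_{t-4})=\frac{21}{16}2^t(1+o(1))$. Hence

$$R_t(g_t)=1+2^{-t}\nu\,(1+o(1))\ >\ 1+\tfrac{16}{21}\,2^{-t}\nu\,(1+o(1))=R_t(v).$$

In particular, $0<1-L_t=2^{-t}\nu(1+o(1))$. For $t-4\le s\le t-1$, we also have $R_t(g_s)=\|g_s\|/c(g_s)<1$. So the form $c-L_t\alpha_t$ vanishes at $g_t$ and is positive at $v,g_{t-4},g_{t-3},g_{t-2}$.

Let $\chi_t(x)$ be the coefficient of $u_{t-1}$ when $x$ is written in the basis $F_t$. By (3), $\chi_t$ vanishes at $g_t$, as well as at $g_{t-4},g_{t-3},g_{t-2}$. By (6), $\chi_t(v)>0$. Define

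$$y_t:=L_t\alpha_t+\frac{(c-L_t\alpha_t)(v)}{\chi_t(v)}\,\chi_t,\qquad\psi:=c-y_t.$$

The multiplier of $\chi_t$ is positive. Thus $y_t\ge L_t$ on $U(F_t)$, with equality exactly where $\alpha_t=1$ and $\chi_t=0$.

The form $\psi$ vanishes at $v$ and $g_t$, and it is positive at $g_{t-4},g_{t-3},g_{t-2}$. Applying (7) at $t-4$ and at $t-3$ gives

$$\psi(g_{t-1})=\psi(g_{t-4})+\psi(g_{t-3})>0,\qquad\psi(g_{t+1})=\psi(g_{t-3})+\psi(g_{t-2})>0.\tag{12}$$

By (8), $\psi(g_s)$ depends only on $s$ modulo $6$. Hence $\psi\ge0$ on $C$, which proves (A).

The zeros of $\psi$ in $C$ lie in $\operatorname{span}(v,g_t)$. In that plane, the equations $\chi_t=0$ and $\alpha_t=1$ have the single solution $w_t$. This proves (B).

For $t-4\le s\le t-2$, we have $0<\psi(g_s)\le\zeta+(1-L_t)\|g_s\|$, which is bounded in $t$. By (12) and periodicity, $\psi$ is bounded in $t$ at $g_0,\dots,g_5$, and these vectors span the same space as $p_0,\dots,p_4$. For $j\ge5$, we have $y_t(p_j)=L_t$. This proves (C).

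**Step 6: the instance.** By (C), we can choose $\Lambda$ larger than both $\|c\|+1$ and $\sup_t\|c-y_t\|$. Write $C=\{w:b_j^\top w\le0,\ j=1,\dots,m\}$. By Hoffman (1952), $\operatorname{dist}(w,C)$ is at most a constant times $\sum_j(b_j^\top w)_+$. After scaling the $b_j$, the function

$$f(w):=c(w)_++\sum_{j=1}^m(b_j^\top w)_+$$

equals $c$ on $C$ and satisfies $f\ge c+\Lambda\operatorname{dist}(\cdot,C)$ everywhere.

Let $w\notin C$. Comparing $w$ with its projection onto $C$, and using (A) and (10), we obtain

$$f(w)-y_t(w)\ge(\Lambda-\|c-y_t\|)\operatorname{dist}(w,C)>0,$$

$$f(w)-\|w\|\ge(\Lambda-\|c\|-1)\operatorname{dist}(w,C)>0.$$

By the first inequality, (A), and (B), the point $w_t$ is the unique minimizer of $f$ on $U(F_t)$, with value $L_t$. By the second inequality and (10), $\mathrm{OPT}=1$ and $\hat v$ is the unique optimum.

It remains to realize $f$ as an instance of (2). Let $\mathcal B$ contain $b_1,\dots,b_m$ and the vector that represents $c$. Add $m+2$ copies of the origin to $\mathcal B$, and let $\mathcal A$ consist of $m+2$ copies of the origin. These copies contribute $(m+2)|\gamma|$, whereas the remaining terms are together $(m+1)$-Lipschitz in $\gamma$. The inner minimum of (2) is therefore attained only at $\gamma=0$, and it equals $f(w)$. ∎

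### Proof of Corollary 8

(i) Take $\rho=0$, let the $p_i$ be the standard basis, and set $D:=\{w\ge0:f(w)\le1\}$. The origin is a nondegenerate vertex of $D$ whose edges generate $\operatorname{cone}(F_0)$.

The superlevel sets of $-\|\cdot\|$ are balls centered at the origin. A change of incumbent therefore rescales all vertices equally and does not affect the splitting rays. The cone of $F_t$ is discarded only if the incumbent has norm at least $1/L_t>1$, and no point of $D$ has such a norm.

For rationality, note that $\bar u=\frac17(1,4,4,4,0,\dots,0)$. Choose $\mu$, $\tau$, and $\zeta\|v\|$ rational. Then $C$ and $\|v\|c$ are rational, and the vectors $\|v\|b_j$ can be taken rational too. The polytope $D/\|v\|$ is rational and has the same branch.

(ii) Take $n=5$ and $\rho=\frac12$. Since $\eta(p_i)=O(1/\tau)$, we have $c(p_i)=\bar u^\top p_i+o(1)>0$ for all $i$. Each $\operatorname{cone}(F_t)$ therefore meets the four-dimensional affine space $\{c=1\}$ in a simplex.

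The first of these simplices contains $Q:=C\cap\{c=1\}$, which has at most seven vertices. On $\{c=1\}$, the Euclidean norm is smooth and strictly convex, and $\alpha_t$ is its affine interpolant on the $t$-th simplex. By (A) and (B), the unique maximizer of $\alpha_t$ over the part of $Q$ in that simplex is $g_t/c(g_t)$. Its value is $1/L_t>1=\max_Q\|\cdot\|$, so no node of the branch is pruned. ∎

### Proof of Proposition 9

Let $F_0=(p_1,\dots,p_n)$. Let $h(w)$ be the coefficient of $p_n$ in $w$, and let $H:=\{h=0\}$. Define

$$\Omega:=\Big\{w=\sum_{i<n}\lambda_ip_i:\ \lambda>0,\ \sum_{i<n}\lambda_i>1,\ \|w\|<1\Big\}.$$

This set is open in $H$. It is nonempty because, for $n\ge3$, the average of $p_1,\dots,p_{n-1}$ has norm below $1$. Consider the instances of (4) in which:

- (a) $P\cap\{h\ge0\}$ lies in the open unit ball;
- (b) $P\cap H\subset\Omega$;
- (c) every minimizer of $\varphi$ on $P$ has $h>0$;
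- (d) $P$ contains a point of norm greater than $1$.

For $\bar x\in\Omega$ and small $s>0$, these conditions hold for the segment $P=[\bar x-3p_n,\ \bar x+sp_n]$ and $\varphi=-h$. They persist under all sufficiently small perturbations of $P$ and $\varphi$.

Fix such an instance and a minimizer $x^\circ$ of $\varphi$ on $P$. By (a), an optimum $w^*$ of (4) has $h(w^*)<0$. By (c), $\varphi(x^\circ)<\varphi(w^*)$. The open segment from $w^*$ to $x^\circ$ crosses $H$, so

$$L^*:=\min_{P\cap H}\varphi<\mathrm{OPT}.$$

Now consider any facet $F=(p_1,\dots,p_{n-1},u)$ with $h(u)>0$, such as $F_0$. By (b), $P\cap H\subset U(F)$, so the bound of $F$ is at most $L^*$.

Let $w$ be any solution of the relaxation at $F$. Then $h(w)\ge0$, and $\|w\|<1$ by (a). Suppose that $h(w)=0$, so that $w\in\Omega$. A short step from $w$ toward $x^\circ$ stays in $P\cap U(F)$ and, by (c), decreases $\varphi$. This is a contradiction, so $h(w)>0$.

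Hence $u$ has a positive coefficient in $w$, and $(p_1,\dots,p_{n-1},w/\|w\|)$ is a child of $F$ of the same form. By induction, there is an infinite branch whose bounds never exceed $L^*$. ∎
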